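# Minimax Regret from a Black-Box Newsvendor Solver: Tight Guarantees with Item-by-Item Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic inventory models require a demand distribution, but planners usually have only partial information about it. We ask which distributions should be entered so that the resulting plan has nearly minimax regret. We allow any number of items with bounded order quantities, nonconvex constraints and ordering costs, and arbitrary information about each item's demand, provided that it is specified item by item. We construct an adaptive sequence of inputs to an expected-profit solver that achieves $5+\varepsilon$ times the minimax regret, or $4+\varepsilon$ times in expectation with a randomized choice, up to an additive fraction $\delta$ of the maximum revenue. It uses $O(\varepsilon^{-2}\log^2(1/\delta))$ calls, whatever the number of items. Both factors are optimal among methods that access costs and constraints only through the solver and make subexponentially many calls. When each item involves $k$ stock levels with concave revenue, the optimal factors are $2k+3$ and $2k+2$. Over this class of problems, no constant factor is possible with a fixed number of calls, or with inputs that must agree with the available information.

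*Subject classifications:* distribution-free inventory policy; multi-item newsvendor; minimax regret; approximation algorithms; oracle complexity.

## 1. Introduction

A firm that plans its inventories with a stochastic model has already built its capacities, setup costs, and supply contracts into that model. What it often lacks is the demand distribution. It may know a mean for one item, a range and a mode for another, and a few conflicting expert opinions for a third. Which distributions should it enter, and what can it then guarantee?

Perakis and Roels (2008) raised this question for the newsvendor. They used the minimax regret criterion of Savage (1951), which is less conservative than the maximin criterion of Scarf (1958), and solved the single-item problem for eight kinds of information. They observed that entropy-maximizing distributions (Jaynes 1957) tend to be good inputs, while noting that entropy maximization carries no performance guarantee. Andersson et al. (2013) gave further numerical support for entropy. In this paper, we determine the best guarantee that a choice of inputs can provide.

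Exact minimax regret solutions are available in structured cases. These include a single item with known mean and variance (Yue et al. 2006) or with Wasserstein ambiguity (Chen and Xie 2021, Fiechtner and Blanchet 2025). Vairaktarakis (2000) and Roels (2006) studied capacitated models. General problems are hard: evaluating the regret of one plan is NP-hard even for linear programs with interval costs (Averbakh and Lebedev 2005), and Kasperski and Zieliński (2026) proved inapproximability results. Poursoltani and Delage (2022) and Fiechtner and Blanchet (2025) developed tractable approximations.

The closest constant-factor result concerns linear objectives with interval coefficients. Optimizing for the midpoint scenario gives at most twice the minimax regret (Kasperski and Zieliński 2006, Conde 2010). For other uncertainty sets, the factor depends on the symmetry of the set (Conde 2012) or on the number of scenarios (Aissi et al. 2009). Sets of demand distributions, however, are typically infinite-dimensional and have no center of symmetry. We know of no earlier constant-factor guarantee for arbitrary item-by-item information.

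We replace the single input with an adaptive sequence. Ben-Tal et al. (2015) used repeated calls to a nominal solver for robust convex optimization. Mastin et al. (2015) used them for a regret game in which nature does not see the realized decision. Our problems may be nonconvex, and nature always sees the plan. Our contributions are as follows.

(1) For any information specified item by item, we give inputs that achieve $5+\varepsilon$ times the minimax regret, or $4+\varepsilon$ times in expectation, up to an arbitrarily small additive error. The number of calls does not depend on the number of items. Each item's input is computed from its own information and its own earlier order quantities.

(2) We prove that a black-box method needs exponentially many calls to improve on the factors 5 and 4.

(3) When each piece of information bears on $k$ stock levels, we show that the corresponding factors are exactly $2k+3$ and $2k+2$.

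(4) We show that the usual approach cannot give such a general guarantee. It is not enough to select one cost-independent distribution per item, nor to search among the distributions that agree with the information.

Section 2 presents the model. Section 3 reduces the problem to a forecasting problem for each item, and §4 solves that problem and states the main theorem. Section 5 gives the lower bounds, and §6 concludes. All proofs are in the appendix.

## 2. Decision Making with a Stochastic Solver

### 2.1. The Constrained Newsvendor Model

A firm stocks $n$ items. We rescale each order quantity $y_i$ to lie in $[0,1]$. The plan $y$ must belong to a nonempty compact set $Y$ and costs $c(y)$, where $c:Y\to\mathbb R$ is lower semicontinuous. Neither $Y$ nor $c$ need be convex, so the model covers budgets, batch sizes, assortment limits, fixed costs, and quantity discounts.

Item $i$ has unit revenue $r_i>0$ and *sales function* $S_i(x)=E[\min\{x,D_i\}]$. The expected profit is

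$$\Pi_S(y)=\sum_{i=1}^n r_iS_i(y_i)-c(y).\tag{1}$$

Linear salvage values and goodwill costs can be absorbed into $r_i$ and $c$, up to a term that does not depend on $y$. We write $R=\sum_i r_i$ for the maximum revenue.

More generally, we let each item consist of $k\ge1$ stock levels, such as the quantities of $k$ substitutable versions. Thus $y_i\in X\doteq[0,1]^k$, and we put $\kappa=k+1$. Let $\mathcal M$ be the set of functions $S:X\to\mathbb R$ such that

$$S(x')-S(x)\le\|(x'-x)^+\|_1\qquad\text{for all }x,x'\in X.\tag{2}$$

These are the nondecreasing functions with slope at most one in each coordinate. Let $\mathcal S$ be the set of concave members of $\mathcal M$. Any member of $\mathcal S$ may serve as a sales function.

When $k=1$, the members of $\mathcal S$ are exactly the functions $E[\min\{x,D\}]$ with $D\ge0$, up to an irrelevant additive constant. The right derivative of $S$ at $x$ is $P(D>x)$. Choosing a member of $\mathcal S$ is then the same as choosing a demand distribution.

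### 2.2. The Minimax Regret Criterion

The information about item $i$ is an arbitrary nonempty set $\mathcal D_i\subseteq\mathcal S$. It may describe moments, shape, a neighborhood of an empirical distribution, or a list of opinions. We assume that information is given *item by item*, so that the set of scenarios is $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_n$. The demands themselves may be dependent, because (1) involves only their marginals.

The maximum regret of a plan and the minimax regret are

$$\rho(y)=\sup_{S\in\mathcal D}\,\max_{z\in Y}\{\Pi_S(z)-\Pi_S(y)\},\qquad \rho^*=\min_{y\in Y}\rho(y).$$

The function $\rho$ is lower semicontinuous, so a minimizer $y^*$ exists.

### 2.3. Selection of Inputs

A *solver* takes an input $S\in\mathcal S^n$ and returns a maximizer of $\Pi_S$ over $Y$, together with its cost. A *method* knows every $r_i$ and $\mathcal D_i$ but learns about $Y$ and $c$ only by calling the solver. It outputs one of the returned plans, since no other plan is known to be feasible.

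A randomized method is judged by $E[\rho(y)]$. Nature therefore chooses the scenario after seeing the realized plan.

## 3. Methodology

The information about item $i$ enters only through

$$d_i(x,x')=\sup_{S\in\mathcal D_i}\{S(x')-S(x)\},\tag{3}$$

the largest possible gain in sales from ordering $x'$ instead of $x$. For moment and shape information, (3) is the moment problem studied by Perakis and Roels (2008, problem (4)). For example, if $k=1$ and only the mean $\mu$ is known, then $d_i(x,x')=(x'-x)\min\{1,\mu/x'\}$ for $x'>x$, and $d_i(x,x')=0$ otherwise. We assume that $d_i$ can be evaluated.

For $0<\theta\le1/2$, define

$$w_i(x,x')=d_i(x,x')+d_i(x',x),\qquad H_{i,\theta}(x,x')=\theta\, d_i(x,x')-(1-\theta)\,d_i(x',x).$$

The gain from changing the order lies between $-d_i(x',x)$ and $d_i(x,x')$. Thus $w_i$ is the width of this interval, and $H_{i,\theta}$ is the Hurwicz value of the gain, with weight $\theta$ on the best case. For two plans, define

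$$G(y,z)=\sum_i r_i\,d_i(y_i,z_i)+c(y)-c(z).$$

**Proposition 1.** *(a) We have $\rho(y)=\sup_{z\in Y}G(y,z)$, and $\rho(y)\le G(y,z)+\rho(z)$ for all $y,z\in Y$.*

*(b) Suppose that the solver returns $y^t$ on input $S^t$, for $t=1,\dots,T$, and let*

$$\Delta_i(x)=\frac1T\sum_{t=1}^T\big[H_{i,\theta}(y_i^t,x)+S_i^t(y_i^t)-S_i^t(x)\big].$$

*Then*

$$\frac1T\sum_{t=1}^T\rho(y^t)\le\frac1\theta\Big(\rho^*+\sum_i r_i\Delta_i(y_i^*)\Big).\tag{4}$$

*(c) For any $y^1,\dots,y^T\in Y$, the functions*

$$\hat S_i(x)=-\frac1T\sum_{t=1}^T d_i(x,y_i^t)\tag{5}$$

*belong to $\mathcal S$. On input $\hat S$, the solver returns a plan $\hat y$ with $\rho(\hat y)\le\rho^*+\frac1T\sum_t\rho(y^t)$.*

Costs and constraints do not appear in the definition of $\Delta_i$. Part (b) therefore gives each item a separate task. On average over the calls, its inputs must not understate the Hurwicz value of moving to any fixed order $x$. Part (c) then turns a list of plans that are good on average into one good plan, without evaluating any regret.

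When $k=1$ and only the range is known, the task is easy. The distribution with equal mass at the two endpoints satisfies $H_{i,1/2}(x,x')=S_i(x')-S_i(x)$, so one call gives the factor 2. This is the midpoint argument.

For general information there are two obstacles. The function $H_{i,1/2}(x,\cdot)$ need not be concave, in which case it corresponds to no distribution. Its shape also depends on the order $x$, which is unknown when the input is chosen. The next proposition removes the first obstacle. We drop the item index.

**Proposition 2.** *Let $\theta=1/(2\kappa)$. For each $x\in X$, the least concave majorant $\psi_x$ of $H_\theta(x,\cdot)$ belongs to $\mathcal S$ and satisfies*

$$H_\theta(x,\cdot)\le\psi_x\le H_{1/2}(x,\cdot).$$

For $k=1$, there is thus always a demand distribution whose predicted gains lie between one quarter and one half of the way from the worst case to the best case. This is the source of the factor 4.

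## 4. Derivation of the Input Distributions

**One Item.** The second obstacle is a forecasting problem. Since $H_{1/2}$ is antisymmetric, it averages to zero when both arguments are drawn independently from the same law. The same observation underlies maximal lotteries (Fishburn 1984). We combine it with a minimax argument in the tradition of Blackwell (1956), and with an exponential potential that has a separate scale for each alternative, as in multi-scale online learning (Bubeck et al. 2019).

Write $H=H_{1/(2\kappa)}$. Fix an *anchor* $o\in X$ and parameters $\eta,h\in(0,1]$. Divide $X$ into $\lceil k/h\rceil^k$ equal cubes, and let $Z$ be the set of their centers. Let $\bar x\in Z$ be the center of a cube containing $x$, so that $\|x-\bar x\|_1\le h$. Set

$$T=\Big\lceil\eta^{-2}\ln\frac{(k+1)|Z|}{h}\Big\rceil,\qquad s_z=w(o,z)+h\quad(z\in Z).\tag{6}$$

After inputs $S^1,\dots,S^t$ and orders $x^1,\dots,x^t$, define

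$$a_t=\sum_{\tau\le t}\big[H(\bar x^\tau,o)+S^\tau(\bar x^\tau)\big],\qquad v_t(z)=\sum_{\tau\le t}\big[H(\bar x^\tau,z)-H(\bar x^\tau,o)-S^\tau(z)\big],$$

$$\Phi_t=a_t+\sum_{z\in Z}\frac{s_z}{4\eta}\exp\Big\{\frac{4\eta\, v_t(z)}{s_z}-2\eta^2(T+t)\Big\}.\tag{7}$$

The *forecasting rule* chooses $S^t\in\mathcal S$ so that $\Phi_t\le\Phi_{t-1}+h$ for every possible value of $\bar x^t$.

**Proposition 3.** *Such an $S^t$ always exists. A piecewise linear one can be found from a convex feasibility problem with $(k+1)|Z|$ variables. For every sequence $x^1,\dots,x^T\in X$, even if $x^t$ depends on $S^t$, and every $x\in X$,*

$$\frac1T\sum_{t=1}^T\big[H(x^t,x)+S^t(x^t)-S^t(x)\big]\le\eta\,w(o,x)+6h.\tag{8}$$

**Many Items.** The main error term in (8) is proportional to the ambiguity between $x$ and the anchor. At $x=y_i^*$, these errors add up to a small multiple of the anchor plan's regret. Repeating the procedure with better anchors therefore reduces the error geometrically. Given $\varepsilon,\delta\in(0,1/2]$, let

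$$\eta=\frac{\varepsilon}{8\kappa(2\kappa+1)},\qquad h=\frac{\delta}{48\kappa},\qquad P=\Big\lceil\log_2\frac{2k}{\delta}\Big\rceil.\tag{9}$$

The algorithm is as follows.

1. Call the solver with $S=0$, and let $o$ be the returned plan.
2. Repeat the following stage $P$ times.
   - Start the forecasting rule afresh for each item $i$, with anchor $o_i$.
   - For $t=1,\dots,T$, call the solver with the items' inputs $S^t$, obtain $y^t$, and report $y_i^t$ to item $i$.
   - Call the solver with the input (5), and replace $o$ by the returned plan.
3. Output $o$. The randomized version instead outputs one of the last stage's plans $y^1,\dots,y^T$, chosen uniformly.

**Theorem 1.** *Consider any instance of the model in §2, with arbitrary item-by-item information. The algorithm makes $O(k^5\varepsilon^{-2}\log^2(k/\delta))$ calls. Its deterministic output $y^{\rm det}$ and its randomized output $y^{\rm ran}$ satisfy*

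$$\rho(y^{\rm det})\le(2k+3+\varepsilon)\rho^*+\delta R,\qquad E[\rho(y^{\rm ran})]\le(2k+2+\varepsilon)\rho^*+\delta R.$$

*In particular, the factors for newsvendor items ($k=1$) are $5+\varepsilon$ and $4+\varepsilon$.*

The deterministic output is an optimal plan of the firm's own stochastic model under the final input. When $k=1$ and only the mean of item $i$ is known, this input is easy to describe. Draw $t$ uniformly, and let demand equal $y_i^t$ with probability $\min\{1,\mu_i/y_i^t\}$ and zero otherwise.

The number of calls is polylogarithmic in $1/\delta$, whereas each forecasting problem has $O(\delta^{-k})$ variables for fixed $k$. Neither depends on $n$. If every call is solved only to within $\gamma$ of the optimal profit, the bounds increase by at most $(4\kappa+2)\gamma$.

**Solvers That Accept Nonconcave Inputs.** Some solvers, such as dynamic programs over integer quantities, do not rely on concavity. Proposition 2 is then unnecessary, and the midpoint factor extends to arbitrary item-by-item information.

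**Corollary 1.** *Suppose that the solver accepts every input in $\mathcal M^n$. For any nonempty sets $\mathcal D_i\subseteq\mathcal M$, a deterministic method finds a plan with $\rho(y)\le(2+\varepsilon)\rho^*+\delta R$ in $O(k\varepsilon^{-2}\log^2(k/\delta))$ calls.*

## 5. Limits of Input Selection

We return to the solver of §2.3. The results in this section are unconditional and allow unlimited computation between calls.

**The Factors.** The constants in Theorem 1 cannot be reduced.

**Theorem 2.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, there are $b,\delta>0$ such that the following holds for all sufficiently large even $n$. Every method that makes at most $e^{bn}$ calls has an instance with $n$ items on which*

$$E[\rho(y)]>(2k+2-\varepsilon)\rho^*+\delta R.$$

*If the method is deterministic, there is an instance on which $\rho(y)>(2k+3-\varepsilon)\rho^*+\delta R$.*

In these instances, a plan with low regret looks, across the items, like a mean-preserving spread of a mixture of other plans. Since sales functions are concave, the solver almost never returns it. Randomization lowers the optimal factor by exactly one.

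**The Number of Calls.** A rule that selects one distribution per item from the information alone makes a single call. The next theorem rules out any fixed number of calls.

**Theorem 3.** *Let $k=1$, $K\ge1$, and $\delta>0$. Suppose that a possibly randomized method makes at most $T$ calls and guarantees $E[\rho(y)]\le K\rho^*+\delta R$ on all instances, with any number of items. Then*

$$T\ge\frac{\ln(1/(16\delta))}{2\ln\lceil8K\rceil}.$$

In particular, the additive term in Theorem 1 cannot be removed while keeping the number of calls independent of the instance.

**Inputs That Agree with the Information.** Entropy maximization selects a member of $\mathcal D$, as does Bayesian averaging when $\mathcal D$ is convex. A minimax regret decision need not be optimal under any prior (see Anderson and Zachary 2022). The resulting loss can be unbounded.

**Theorem 4.** *For every $K$, there is an instance with $n=k=1$, a finite set $Y$, and a set $\mathcal D$ consisting of all mixtures of finitely many distributions, in which $\rho^*>0$ and every plan that is optimal for some $S\in\mathcal D$ has $\rho(y)\ge K\rho^*$.*

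A general guarantee therefore requires entering, at times, a distribution that the planner knows to be wrong. This remains true with unlimited calls and full knowledge of the costs.

## 6. Conclusions

A solver for a constrained newsvendor model with known distributions can also produce plans with nearly minimax regret. For arbitrary item-by-item information, it attains factors arbitrarily close to 5, or to 4 with randomization, up to a small additive error. No black-box method does better with subexponentially many calls. In general, the inputs must be revised in response to the solver's answers, and some must lie outside the set of plausible distributions.

Our lower bounds use specially constructed information and nonconvex feasible sets. They are compatible with the good performance of entropy that Perakis and Roels (2008) observed for the unconstrained newsvendor, and particular kinds of information may allow smaller factors. We have not optimized the constants in the number of calls, and a gap remains between $\log(1/\delta)$ and $\log^2(1/\delta)$. The guarantees do not cover information that links different items, or policies that react to realized demand.

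## Appendix. Proofs

The class $\mathcal M$ is closed under adding constants, convex combinations, and finite-valued pointwise suprema and infima. The same holds for $\mathcal S$, except for suprema. Hence $d(x,\cdot)\in\mathcal M$ and $-d(\cdot,x)\in\mathcal S$. By (2), the difference of two members of $\mathcal M$ is 1-Lipschitz in $\|\cdot\|_1$.

By (3), $d(x,x'')\le d(x,x')+d(x',x'')$. Thus $w$ also satisfies the triangle inequality, and $0\le w(x,x')\le\|x-x'\|_1$.

We use two inequalities of Hoeffding (1963). First, if $U$ has nonpositive mean and lies in an interval of length $L$, then $E[e^U]\le e^{L^2/8}$. Second, a sum of independent variables lying in intervals of lengths $L_i$ exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/\sum_iL_i^2)$.

### Proof of Proposition 1

(a) Since $\mathcal D$ is a product, $G(y,z)=\sup_{S\in\mathcal D}\{\Pi_S(z)-\Pi_S(y)\}$. This gives the first claim. It also gives $G(y,u)\le G(y,z)+G(z,u)$, and taking the supremum over $u$ proves the second.

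(b) Optimality of $y^t$ implies $c(y^t)-c(y^*)\le\sum_ir_i[S_i^t(y_i^t)-S_i^t(y_i^*)]$. Therefore

$$\theta G(y^t,y^*)-(1-\theta)G(y^*,y^t)\le\sum_ir_i\big[H_{i,\theta}(y_i^t,y_i^*)+S_i^t(y_i^t)-S_i^t(y_i^*)\big].$$

By (a), $G(y^t,y^*)\ge\rho(y^t)-\rho^*$ and $G(y^*,y^t)\le\rho^*$. The left side is thus at least $\theta\rho(y^t)-\rho^*$. Averaging over $t$ gives (4).

(c) Each $\hat S_i$ is an average of members of $\mathcal S$. Up to a constant, $\Pi_{\hat S}(y)$ equals $-\frac1T\sum_tG(y,y^t)$. Hence

$$\frac1T\sum_tG(\hat y,y^t)\le\frac1T\sum_tG(y^*,y^t)\le\rho^*.$$

Now average the inequalities $\rho(\hat y)\le G(\hat y,y^t)+\rho(y^t)$. ∎

### Proof of Proposition 2

Let $f=H_\theta(x,\cdot)\in\mathcal M$ and $g=-d(\cdot,x)\in\mathcal S$, so that $f=g+\theta w(x,\cdot)$. By Carathéodory's theorem (Rockafellar 1970, Corollary 17.1.5), $\psi_x(z)$ is the supremum of $\sum_{j=1}^\kappa\lambda_jf(z_j)$ over convex combinations $z=\sum_{j=1}^\kappa\lambda_jz_j$ of points of $X$.

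Fix such a combination, and let $\bar g=\sum_j\lambda_jg(z_j)$. For every $S\in\mathcal D$ and every $j$, concavity gives

$$S(z)-S(x)\ge\lambda_j[S(z_j)-S(x)]+\sum_{l\ne j}\lambda_lg(z_l).$$

Taking the supremum over $S$ yields $d(x,z)\ge\bar g+\lambda_jw(x,z_j)$. We average this over the $\kappa$ values of $j$ and use $g(z)\ge\bar g$ to obtain

$$H_{1/2}(x,z)=\frac{d(x,z)+g(z)}2\ge\bar g+\frac1{2\kappa}\sum_j\lambda_jw(x,z_j)=\sum_j\lambda_jf(z_j).$$

Hence $f\le\psi_x\le H_{1/2}(x,\cdot)$.

It remains to verify (2) for $\psi_x$. Let $z'\in X$ be obtained from $z$ by raising one coordinate by $u>0$. In any convex combination representing $z$, we can raise that coordinate of the points, within $X$, by $u$ on average. This does not decrease $f$, so $\psi_x(z')\ge\psi_x(z)$. Likewise, in any combination representing $z'$, we can lower that coordinate by $u$ on average. The average of $f$ falls by at most $u$, so $\psi_x(z)\ge\psi_x(z')-u$. ∎

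### Proof of Proposition 3

*Existence.* For a probability vector $q$ on $Z$, let

$$S_q=\sum_{x\in Z}q_x[\psi_x-H(x,o)]\in\mathcal S.$$

Let $\phi(q,p)$ be the expectation of $\Phi_t$ when $S^t=S_q$ and $\bar x^t$ has law $p$. We claim that $\phi(p,p)\le\Phi_{t-1}$.

Let $x$ and $x'$ be independent with law $p$. By Proposition 2 and antisymmetry,

$$E[a_t-a_{t-1}]=E[\psi_{x'}(x)]\le E[H_{1/2}(x',x)]=0.$$

For each $z\in Z$, Proposition 2 also gives

$$E[v_t(z)-v_{t-1}(z)]=E[H(x,z)-\psi_x(z)]\le0.$$

The random part of this last increment is

$$H(x,z)-H(x,o)=\theta[d(x,z)-d(x,o)]+(1-\theta)[d(o,x)-d(z,x)].$$

By the triangle inequality, both brackets lie in $[-d(z,o),d(o,z)]$, an interval of length at most $s_z$. Hoeffding's first inequality gives

$$E\exp\{4\eta[v_t(z)-v_{t-1}(z)]/s_z\}\le e^{2\eta^2}.$$

No term of (7) therefore increases in expectation, which proves the claim.

The function $\phi$ is continuous, convex in $q$, and linear in $p$. By the minimax theorem,

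$$\min_q\max_p\phi(q,p)=\max_p\min_q\phi(q,p)\le\Phi_{t-1}.$$

Some $S_q$ thus ensures $\Phi_t\le\Phi_{t-1}$ for every value of $\bar x^t$.

*Computation.* The requirement on $S^t$ is convex in the values $S^t(z)$, $z\in Z$, and involves no other values. Introduce vectors $g_z\in[0,1]^k$ and the constraints

$$S^t(z')\le S^t(z)+g_z\cdot(z'-z)\qquad(z,z'\in Z).$$

Every member of $\mathcal S$ satisfies them with its supergradients, because $Z$ lies in the interior of $X$. Conversely, any solution extends to the member $\min_{z\in Z}\{S^t(z)+g_z\cdot(x-z)\}$ of $\mathcal S$.

*The bound.* By (6), $s_z\le k+1$ and $4\eta T\ge1$. Hence

$$\Phi_0\le\frac{(k+1)|Z|}{4\eta}e^{-2\eta^2T}\le\frac h{4\eta}\le hT,$$

and so $\Phi_T\le2hT$. Keeping one term of the sum in (7) and using $e^u\ge u$, we get $\Phi_T\ge a_T+v_T(z)-\eta Ts_z$ for each $z\in Z$. With $z=\bar x$, this reads

$$\frac1T\sum_t\big[H(\bar x^t,\bar x)+S^t(\bar x^t)-S^t(\bar x)\big]\le\eta s_{\bar x}+2h\le\eta w(o,x)+4h.$$

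For every $u\in X$, both $H(u,\cdot)$ and $-H(\cdot,u)$ belong to $\mathcal M$. The bracket is therefore 1-Lipschitz in each of $\bar x^t$ and $\bar x$. Replacing them by $x^t$ and $x$ adds at most $2h$. ∎

### Proof of Theorem 1

Let $\alpha=4\kappa\eta=\varepsilon/(4\kappa+2)\le1/2$. In a stage with anchor $o$,

$$\sum_ir_iw_i(o_i,y_i^*)=G(o,y^*)+G(y^*,o)\le2\rho(o).$$

Combining (4), (8), and (9) with $\theta=1/(2\kappa)$ gives

$$\frac1T\sum_t\rho(y^t)\le2\kappa\rho^*+\alpha\rho(o)+\frac{\delta R}4.\tag{10}$$

By Proposition 1(c), the next anchor's regret is at most $\rho^*$ plus the right side of (10).

The first anchor minimizes $c$, so its regret is at most $kR$. Define

$$B_0=kR,\qquad B_j=(2\kappa+1)\rho^*+\alpha B_{j-1}+\delta R/4.$$

By induction, the anchor after stage $j$ has regret at most $B_j$. By (10), the plans $y^1,\dots,y^T$ of that stage have average regret at most $B_j-\rho^*$. Since $(1-\alpha)^{-1}\le1+2\alpha\le2$,

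$$B_P\le(1+2\alpha)(2\kappa+1)\rho^*+\frac{\delta R}2+2^{-P}kR\le(2\kappa+1+\varepsilon)\rho^*+\delta R.$$

This proves both guarantees. There are $1+P(T+1)$ calls, where $P=O(\log(k/\delta))$ and $T=O(k^5\varepsilon^{-2}\log(k/\delta))$.

If the calls have error $\gamma$, then (4) gains the term $2\kappa\gamma$, while Proposition 1(c) and $B_0$ each gain $\gamma$. The same recursion increases $B_P$ by at most $2(2\kappa+1)\gamma$. ∎

### Proof of Corollary 1

Replace $\mathcal S$ by $\mathcal M$ and $\kappa$ by 1, so that $\theta=1/2$. The function $\psi_x=H_{1/2}(x,\cdot)$ belongs to $\mathcal M$ and trivially satisfies the inequalities of Proposition 2. Proposition 1, the existence and bound in Proposition 3, and the proof of Theorem 1 then apply unchanged. The last stage gives $T=O(k\varepsilon^{-2}\log(k/\delta))$ plans with average regret at most $(2+\varepsilon)\rho^*+\delta R$.

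For each such plan $y$, a call with inputs $d_i(y_i,\cdot)\in\mathcal M$ maximizes $G(y,\cdot)$ and so determines $\rho(y)$. We output the best plan. ∎

### A Construction for the Lower Bounds

We embed prescribed payoffs in sales functions. Choose finitely many distinct *centers* $\xi_j\in(0,1)^k$. For each center, choose a finite *cluster* $C_j\subset X$ that contains $\xi_j$ and whose points are strictly closer, in Euclidean distance, to $\xi_j$ than to any other center.

Let $\varphi(x)=(3\|x\|_1-\|x\|_2^2)/4$ on $X$. Its tangent plane at $\xi_j$ is

$$\ell_j(x)=\varphi(x)+\|x-\xi_j\|_2^2/4,$$

whose slopes lie in $[1/4,3/4]$. Put $\ell=\min_j\ell_j\in\mathcal S$. On $C_j$, the plane $\ell_j$ is strictly the lowest.

A *pattern* $g$ consists of one affine function $g_j$ for each cluster, and we write $g(x)=g_j(x)$ for $x\in C_j$. Given finitely many patterns, choose $\sigma>0$ so small that each function

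$$S^g=\min_j(\ell_j+\sigma g_j)$$

belongs to $\mathcal S$ and equals $\ell+\sigma g$ on the clusters. One case will be needed explicitly. If $k=1$, the clusters are the single points $(j-\frac12)/J$ for $j=1,\dots,J$, and the $g_j$ are constants in $[0,1]$, then $\sigma=1/(4J^2)$ suffices.

Let each $\mathcal D_i$ be the convex hull of the functions $S^g$. Plans will use only cluster points, and their costs will be

$$c(y)=\sum_ir_i\ell(y_i)+\sigma\pi(y)$$

for a *surcharge* $\pi$. Then

$$\frac{G(y,z)}\sigma=\sum_ir_i\tilde d(y_i,z_i)+\pi(y)-\pi(z),\qquad\tilde d(x,x')\doteq\max_g\{g(x')-g(x)\}.\tag{11}$$

The solver breaks ties by a fixed ordering of the plans' labels.

### Proof of Theorem 2

*Information.* Fix an integer $m\ge2(14\kappa+5)/\varepsilon$. Let $V$ be the set of ordered pairs of distinct elements of $\{0,\dots,m\}$. For $j=(p,q)\in V$, let $N(j)=\{(q,q'):q'\ne q\}$. Then $|N(j)|=m$, $j\notin N(j)$, and each element of $V$ belongs to some $N(j)$. Moreover,

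$$\text{for all }j,j'\in V,\text{ at most two }l\in N(j)\text{ satisfy }l=j'\text{ or }j'\in N(l).\tag{12}$$

Indeed, $j'\in N(l)$ determines the second entry of $l$, and $l\in N(j)$ determines the first.

For $j\in V$, let $C_j$ consist of $\xi_j$ and the vertices $\xi_{j,1},\dots,\xi_{j,\kappa}$ of a small simplex with centroid $\xi_j$. There is one pattern for each triple $(j,l,a)$ with $l\in N(j)$ and $1\le a\le\kappa$:

- On $C_j$, it equals $-1$.
- On $C_l$, it equals $2\kappa-1$ at $\xi_{l,a}$ and $-1$ at the other vertices. It therefore equals $1$ at $\xi_l$.
- On all other clusters, it equals zero.

These patterns have three properties.

(i) $\tilde d(\xi_j,\xi_{j,a})=2k$.

(ii) $\tilde d(\xi_j,\xi_{l,a})\ge2\kappa-1$ if $l\ne j$, and $\tilde d(\xi_j,\xi_{l,a})\ge2\kappa$ if $l\in N(j)$.

(iii) $\tilde d(\xi_{l,a},\xi_j)\le2$, and $\tilde d(\xi_{l,a},\xi_j)\le1$ unless $l=j$ or $j\in N(l)$.

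Properties (i) and (ii) follow directly from the listed values. For (iii), all values are at least $-1$, and values at centers lie in $\{-1,0,1\}$. A difference above 1 requires $g(\xi_j)=1$ and $g(\xi_{l,a})<0$. The pattern must then have the form $(j',j,a')$ with $l\in\{j,j'\}$.

*Plans.* Let $n=2\nu$. The first $\nu$ items have $r_i=1/\nu$, and the others have $r_i=1/(2k\nu)$, so $R\le2$. Fix $j_0\in V$. For each $j\in V$, the *visible* plan $y^j$ orders $\xi_j$ for every item in the first half and $\xi_{j_0}$ for every item in the second. Its surcharge is zero.

Run the method on the instance that contains only the visible plans. If the method is deterministic, let $y^{j^*}$ be its output. For the randomized bound, let $j^*=j_0$.

Independently of this run, draw independent uniform variables $l_i\in N(j^*)$ and $a_i\in\{1,\dots,\kappa\}$. Add two plans $z$ and $u$, each with surcharge $1/m$:

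$$z_i=u_i=\xi_{l_i,a_i}\quad(i\le\nu),\qquad z_i=\xi_{j_0},\quad u_i=\xi_{j_0,a_i}\quad(i>\nu).$$

*The new plans are not found.* Fix an input $S$. Since $S_i$ is concave and $\ell$ agrees with an affine function on each cluster, the average of $S_i-\ell$ over a cluster's vertices is at most its value at the center. Thus both $E[\Pi_S(z)]$ and $E[\Pi_S(u)]$ are at most

$$\frac1m\sum_{l\in N(j^*)}\Pi_S(y^l)-\frac\sigma m\le\max_j\Pi_S(y^j)-\frac\sigma m.$$

Each of these two profits is a constant plus $2\nu$ independent terms with ranges of length at most $k/\nu$. By Hoeffding's second inequality, each reaches $\max_j\Pi_S(y^j)$ with probability at most $e^{-2bn}$, where $b=\sigma^2/(4m^2k^2)$.

Apply a union bound to the inputs of the visible run. With probability at least $1-2e^{-bn}$, adding $z$ and $u$ changes none of the solver's answers, and hence does not change the output. With probability tending to one, each $l\in N(j^*)$ also occurs for at most a fraction $2/m$ of the first $\nu$ items. Let $\mathcal E$ be the event that both statements hold.

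*Regrets.* On $\mathcal E$, (11), (12), and (iii) give $G(z,y^j)\le\sigma(1+5/m)$ for all $j$. By (i), $G(z,u)=\sigma$. Hence

$$\rho^*\le\rho(z)\le\sigma(1+5/m).$$

By (i) and (ii), every visible plan satisfies

$$\frac{\rho(y^j)}\sigma\ge\frac{G(y^j,u)}\sigma\ge(2\kappa-1)\Big(1-\frac2m\Big)+1-\frac1m\ge2\kappa-\frac{4\kappa}m.$$

Since every $l_i$ lies in $N(j^*)$, we also have $\rho(y^{j^*})/\sigma\ge2\kappa+1-1/m$.

Let $K=2\kappa$ for the randomized bound and $K=2\kappa+1$ for the deterministic bound. On $\mathcal E$, the output satisfies

$$\rho(y)-(K-\varepsilon)\rho^*\ge\sigma\Big(\varepsilon-\frac{4\kappa+5K}m\Big)\ge\frac{\sigma\varepsilon}2.$$

Outside $\mathcal E$, the left side is bounded below independently of $n$, because $\rho^*\le kR$. Its expectation therefore exceeds $\sigma\varepsilon/4$ for large $n$. Some realization of $(z,u)$ gives the required instance, with $\delta=\sigma\varepsilon/8$. ∎

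### Proof of Theorem 3

*Information.* Let $L=\lceil8K\rceil$, $J=L^T$, and $\sigma=1/(4J^2)$. Identify the $J$ single-point clusters, in increasing order, with the words in $\{0,\dots,L-1\}^T$, in lexicographic order. For each center $\xi$, take the pattern $g(x)=\mathbf 1\{x\ge\xi\}$. Then $\tilde d(x,x')=\mathbf 1\{x<x'\}$. Let $r_i=1/n$, so that $R=1$.

*Plans.* Independently for each item, draw independent uniform words $\omega^1,\dots,\omega^T$. For $t=1,\dots,T+1$, plan $y^t$ assigns to this item the word

$$(\omega^1_1+1,\ \dots,\ \omega^{t-1}_{t-1}+1,\ \omega^t_t,\ \dots,\ \omega^t_T),$$

with addition modulo $L$. Its surcharge is $t/(2LT)$.

Conditional on $\omega^1,\dots,\omega^{t-1}$, the item's words in plans $y^t,\dots,y^{T+1}$ all have the same law. Their first $t-1$ digits agree, and the remaining digits of each word are independent and uniform.

*The last plan is not found.* Consider a run in which call $t$ optimizes only over $y^1,\dots,y^t$. The input $S$ of that call depends only on $y^1,\dots,y^{t-1}$ and on the method's random choices. Condition on those choices and on every item's words $\omega^1,\dots,\omega^{t-1}$. For $s>t$,

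$$\Pi_S(y^s)-\Pi_S(y^t)=\frac1n\sum_i\big[(S_i-\ell)(y_i^s)-(S_i-\ell)(y_i^t)\big]-\frac{\sigma(s-t)}{2LT}.$$

The brackets are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's second inequality and a union bound over the pairs $s>t$, all these differences are negative with probability tending to one as $n\to\infty$. The run then coincides with the true run, and the output is one of $y^1,\dots,y^T$.

*Regrets.* For $t\le T$, an item's words in $y^t$ and $y^{T+1}$ first differ at digit $t$. The latter word is larger unless $\omega^t_t=L-1$. With probability tending to one, this exception occurs for at most a fraction $3/(2L)$ of the items, for every $t$. Surcharges differ by at most $1/(2L)$, so (11) gives

$$\rho^*\le\rho(y^{T+1})\le\frac{2\sigma}L,\qquad\rho(y^t)\ge\sigma\Big(1-\frac2L\Big)\quad(t\le T).$$

Thus $\rho(y)-K\rho^*\ge\sigma/2$ with probability tending to one. This difference is always at least $-K$, because $\rho^*\le R=1$. For large $n$, some instance therefore has $E[\rho(y)]-K\rho^*>\sigma/4$. The assumed guarantee forces $\delta>1/(16L^{2T})$, and the bound follows. ∎

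### Proof of Theorem 4

Take an integer $m\ge\max\{2,K+1\}$ and single-point clusters $\xi_0,\dots,\xi_m$. All of these points are feasible, with $r_1=1$ and zero surcharge. For $j=1,\dots,m$, pattern $j$ equals $0$ at $\xi_0$, equals $2-m$ at $\xi_j$, and equals $1$ at the other points.

By (11), $\rho(\xi_0)=\sigma$ and $\rho(\xi_j)=(m-1)\sigma$ for $j\ge1$. Hence $\rho^*=\sigma$.

Under a mixture with weights $q_1,\dots,q_m$, the profit of $\xi_j$ minus that of $\xi_0$ is $\sigma[1-(m-1)q_j]$. This is positive for any $j$ with $q_j\le1/m$, and such a $j$ exists. Therefore $\xi_0$ is never optimal, and every optimal plan has regret $(m-1)\rho^*\ge K\rho^*$. ∎
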